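# $k$-Median with Fair Outliers: Nearly Exact Budgets in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In *$k$-Median with Fair Outliers*, the clients form $\omega$ groups, and each group has its own budget of clients that may be left unserved. With $k$ facilities in a general metric, the known bicriteria algorithms exceed these budgets by a factor of $3k+2$ or $\omega+\epsilon$. With exact budgets the problem is W[1]-hard parameterized by $\omega$.

We show that an arbitrarily small slack in the budgets removes this barrier. For every fixed $\epsilon>0$, we give a deterministic $(3+\epsilon)$-approximation that opens at most $k$ facilities, exceeds each budget by a factor of at most $1+\epsilon$, and runs in time $2^{O(\omega\log\omega)}\,\mathrm{poly}(n)$. Neither $k$ nor the number of outliers is a parameter. Under the Exponential Time Hypothesis, the exponent is optimal up to the factor $\log\omega$. If $O(\omega)$ extra facilities are allowed, the same guarantees hold in polynomial time for any number of groups, and this many are necessary unless P = NP. The fixed-parameter result extends to minimizing the largest per-capita cost of a group, to $k$-Means with factor $25+\epsilon$, and, for the total $k$-Median cost, to overlapping groups.

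## 1 Introduction

The $k$-Median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest open facility. A few remote clients can dominate this objective, so Charikar et al. [13] allowed a solution to discard a given number of clients as outliers. A single budget does not control who is discarded, and a small community may lose service altogether. Almanza et al. [4] therefore studied the variant in which every group has its own budget.

**Definition 1.1 ($k$-Median with Fair Outliers).** The input consists of facilities $\mathcal F$ and clients $C$ in a metric space with distance $d$, a partition of $C$ into groups $C_1,\dots,C_\omega$, integers $\ell_1,\dots,\ell_\omega\ge0$, and an integer $k\ge1$. Clients may share a location. We seek $S\subseteq\mathcal F$ with $|S|\le k$, and outliers $Z\subseteq C$ with $|Z\cap C_g|\le\ell_g$ for all $g$, minimizing
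$$\sum_{j\in C\setminus Z}d(j,S).$$

We write $\mathrm{OPT}$ for the optimum and $n=|\mathcal F|+|C|$. A solution has *violation* $\beta$ if $|Z\cap C_g|\le\beta\ell_g$ for all $g$. Running times suppress factors polynomial in the bit length of the input numbers.

For one group, Charikar et al. [13] obtained a constant factor with violation $1+\epsilon$. For several groups, Almanza et al. [4] obtained a constant factor with violation $3k+2$. Dabas, Khuller and Rivkin [17] removed the dependence on $k$, obtaining factor $4(1+\omega/\epsilon)$ with violation $\omega+\epsilon$. Even with two groups, this allows one of them to lose twice as many clients as it was promised.

Dabas et al. also showed that the problem is W[1]-hard parameterized by $\omega$. Their hard instances ask whether a solution of cost zero exists. Hence, with exact budgets, no finite factor is possible in time $f(\omega)\,\mathrm{poly}(n)$ unless FPT = W[1].

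These two results leave a wide gap. If the groups are few, while $k$ and the budgets are large, how closely can an efficient algorithm respect the budgets?

### 1.1 Our Contributions

We show that the budgets can be respected up to any fixed accuracy, with a cost factor that depends neither on that accuracy nor on $\omega$.

**Theorem 1.2.** *For every $\epsilon\in(0,1/2]$, there is a deterministic algorithm for $k$-Median with Fair Outliers that opens at most $k$ facilities, has violation $1+\epsilon$, and has cost at most $(3+\epsilon)\mathrm{OPT}$. Its running time is*
$$(\omega/\epsilon)^{O(\omega/\epsilon^8)}\,n^{O(1)}+n^{O(1/\epsilon^2)}.$$

For fixed $\epsilon$, this is polynomial for up to $O(\log n/\log\log n)$ groups. The first phase of the algorithm is polynomial for every $\omega$.

**Theorem 1.3.** *For every $\epsilon\in(0,1/2]$ and any number of groups, a solution with at most $k+O(\omega/\epsilon^6)$ facilities, violation $1+\epsilon$ and cost at most $(3+\epsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(1/\epsilon^2)}$.*

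The table compares the guarantees for fixed $\epsilon$.

| | Cost factor | Violation | Facilities | Time |
|---|---|---|---|---|
| Almanza et al. [4] | $O(1)$ | $3k+2$ | $k$ | polynomial |
| Dabas et al. [17] | $4(1+\omega/\epsilon)$ | $\omega+\epsilon$ | $k$ | polynomial |
| Gupta et al. [20] | $6.387$ | $1$ | $k+O(\omega)$ | polynomial |
| Agrawal et al. [2] | $1+2/e+\epsilon$ | $1$ | $k$ | $f(k,\sum_g\ell_g)\,\mathrm{poly}(n)$ |
| **Theorem 1.2** | $3+\epsilon$ | $1+\epsilon$ | $k$ | $2^{O(\omega\log\omega)}\,\mathrm{poly}(n)$ |
| **Theorem 1.3** | $3+\epsilon$ | $1+\epsilon$ | $k+O(\omega)$ | polynomial |

A simple reduction from Vertex Cover shows that the dependence on $\omega$ is nearly optimal in Theorem 1.2 and optimal in Theorem 1.3.

**Theorem 1.4.** *Consider algorithms with any finite cost factor and violation less than $2$.*

1. *Under the Exponential Time Hypothesis (ETH), none opens at most $k$ facilities and runs in time $2^{o(\omega)}\mathrm{poly}(n)$.*
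2. *There is a constant $\delta>0$ such that, unless P = NP, none opens at most $k+\delta\omega$ facilities and runs in polynomial time.*

Our proofs can also bound the connection cost of each group separately. They thus control how much a group pays as well as how many clients it loses.

**Theorem 1.5.** *For every $\epsilon\in(0,1/2]$, each of the following can be achieved deterministically with at most $k$ facilities and violation $1+\epsilon$, in time $(\omega/\epsilon)^{\omega\cdot\mathrm{poly}(1/\epsilon)}n^{O(1/\epsilon^2)}$.*

1. *Factor $3+\epsilon$ for the objective $\max_g\frac1{|C_g|}\sum_{j\in C_g\setminus Z}d(j,S)$, with disjoint groups.*
2. *Factor $25+\epsilon$ for the $k$-Means objective $\sum_{j\in C\setminus Z}d(j,S)^2$, with disjoint groups.*
3. *Factor $3+\epsilon$ for the objective of Definition 1.1, when the $\omega$ groups may overlap.*

We do not claim that the factors $3$ and $25$ are optimal, and we have not optimized the dependence on $\epsilon$.

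**Techniques.** The algorithm of [17] charges a fixed penalty for each outlier of a group. Only the total penalty is controlled, so one group can absorb the allowance of all $\omega$ groups. We replace the penalties by logarithmic barriers, charge a small price for each extra facility, and run local search.

For a swap that changes every group only slightly, the barriers act like linear penalties, and the classical analysis applies. For a large swap, we open its new facilities, close nothing, and perform only a fraction of its reassignment. The barrier is nearly linear on a range inversely proportional to its slope. Because of this, the losses from all large swaps amount to a $1+\epsilon$ factor in the budgets.

The second phase removes the $O(\omega)$ extra facilities. If many of our facilities have no optimal facility nearby, then enough of them can be closed with little effect on any group. Otherwise, all but $O(\omega)$ optimal facilities lie close to distinct facilities of ours, and we can guess substitutes for the rest. One dynamic program handles both cases.

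### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 presents the local search. Section 4 removes the extra facilities and proves Theorems 1.2 and 1.3. Section 5 proves Theorem 1.5, and Appendix A proves Theorem 1.4.

## 2 Related Work

***Clustering with Outliers:*** For one budget, Chen [14] gave the first constant factor without violation. Iterative rounding improved the factor to $7.081+\epsilon$ [25] and $6.994+\epsilon$ [20]. Local search gives factor $3+\epsilon$ without outliers [6, 21]. With outliers, Friggstad et al. [18] obtain this factor using $(1+\epsilon)k$ facilities, and show that the locality gap is unbounded when nothing is relaxed. Wang et al. [31] show that $p$-swap local search with fixed penalties loses a factor $3+2/p$ on connection cost but only $1+1/p$ on penalties. We use the swaps of [6, 21], and our analysis relies on this same asymmetry.

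***Fairness in Clustering:*** Socially fair clustering minimizes the largest cost of a group and has no outliers [1]. It admits an $O(\log\omega/\log\log\omega)$-approximation [28], which is tight unless NP has subexponential algorithms [10]. Ghadiri, Singh and Vempala [19] obtain constant factors either with $\omega$ extra centers or in time whose polynomial degree grows with $\omega$. Local search applied directly to this objective has an unbounded gap [1].

***Fairness for Outliers:*** For facility location with group budgets, there is an $O(\log\omega)$-approximation [23] and a constant factor for fixed $\omega$ [8]. For Colorful $k$-Center, a solution with extra centers [9] was followed by true constant factors for fixed $\omega$ [5, 24]. The closest results for $k$-Median appear in the table above. The entry for [20] comes from their rounding for several coverage constraints, which leaves $O(\omega)$ facilities fractional.

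***Removing Extra Facilities:*** Without outliers, Li and Svensson [27] remove $c$ extra facilities in time $n^{O(c/\epsilon)}$. Algorithms for stable instances use the fact that most optimal centers have a close partner in a known solution; see [7, 11, 15, 30]. Section 4 follows this outline. The additional difficulty here is that the optimum may discard entire clusters of our solution and serve our outliers instead, differently in each group. We also borrow the guessing of nearby clients from [16], random separation from [12], and approximate counting along shallow trees from [26].

## 3 $k$-Median with Fair Outliers and Extra Facilities

We work with a feasibility version of the problem. Put $C_0=C$.

**Definition 3.1 (Budgeted instance).** A budgeted instance additionally specifies $B_0,\dots,B_\omega\in(0,\infty]$. A pair $(S,Z)$ is an *$(\alpha,\beta)$-solution* if it has violation $\beta$ and
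$$\sum_{j\in C_g\setminus Z}d(j,S)\le\alpha B_g\qquad\text{for }g=0,\dots,\omega.$$
The instance is *feasible* if it has a $(1,1)$-solution with at most $k$ facilities.

We may assume that $k\le|\mathcal F|$. For a feasible instance, fix a $(1,1)$-solution $(S^*,Z^*)$ with $|S^*|=k$, and call its facilities *optimal*. For a client $j$, let $\sigma^*(j)$ be a nearest optimal facility and let $d_j^*$ be its distance from $j$. Define $\sigma(j)$ and $d_j$ in the same way for the set $S$ under discussion. From now on, $1/\epsilon$ is an integer and $\epsilon\le1/100$.

**Theorem 3.2.** *Given a feasible budgeted instance, one can find in time $n^{O(1/\epsilon^2)}$ a $(3+30\epsilon,\,1+2\epsilon)$-solution with at most $k+7\omega/\epsilon^6$ facilities.*

### 3.1 Our Algorithm

Set
$$\gamma=\epsilon^2,\qquad p=1/\gamma,\qquad\lambda=\gamma^3/2,\qquad\tau=\lambda/n,\qquad\xi=\gamma/(2\omega+1).$$

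A *state* is a pair $(S,z)$ with $S\subseteq\mathcal F$, $|S|\ge k$ and $z\in[0,1]^C$. Here $z_j$ is the extent to which $j$ is an outlier, and we require $z_j=0$ in groups with $\ell_g=0$. A state has at most $2\omega+1$ *loads* $x_r$, each with a target $\alpha_r$:

- For each $g\ge1$ with $\ell_g\ge1$, there is an *outlier load* $\frac1{\ell_g}\sum_{j\in C_g}z_j$, with target $1$.
- For each $g\ge0$ with $B_g<\infty$, there is a *cost load* $\sum_{j\in C_g}(1-z_j)\min\{d(j,S)/B_g,\,10\}$, with target $3$.

We use the logarithmic barrier of interior-point methods, continued linearly near its pole:
$$h(v)=\begin{cases}-\ln(-v),&v\le-\xi,\\-\ln\xi+(v+\xi)/\xi,&v>-\xi.\end{cases}$$
This function is convex and increasing, with $h'(v)=1/\max\{\xi,-v\}$. Let $u_r=(1+8\gamma)\alpha_r$, and define
$$\Phi(S,z)=\lambda|S|+\sum_rh(x_r-u_r).$$

A state $(S',z')$ is a *neighbor* of $(S,z)$ if $|S\setminus S'|\le p$ and $|S'\setminus S|\le p$. The algorithm is as follows.

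1. Start with any $k$ facilities and $z=0$.
2. For each set $S'$ allowed in a neighbor, minimize $\Phi(S',\cdot)$ to additive accuracy $\tau/4$. If this finds an improvement of at least $\tau/2$, move to that state and repeat.
3. In each group $g$, discard the $\lfloor(1+2\epsilon)\ell_g\rfloor$ clients farthest from $S$, or the whole group if it is smaller.

Each minimization in Step 2 is a convex problem over a box with a polynomially bounded Lipschitz constant, so it takes polynomial time. Every load lies in $[0,10n]$, so the range of $\Phi$ is polynomially bounded, and so is the number of iterations. The running time is therefore $n^{O(p)}$, whether or not the instance is feasible. When Step 2 ends,
$$\Phi(S',z')\ge\Phi(S,z)-\tau\qquad\text{for every neighbor }(S',z').\tag{1}$$

### 3.2 Analysis

We first record the range on which the barrier is nearly linear.

**Lemma 3.3.** *If $a,b\ge0$ and $h'(v)(a+b)\le\gamma$, then*
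$$h(v+a-b)-h(v)\le h'(v)\big(a-b+2\gamma(a+b)\big).$$

*Proof.* The function $1/h'$ is $1$-Lipschitz. So for $v'$ between $v$ and $v+a-b$, we have $|1/h'(v')-1/h'(v)|\le\gamma/h'(v)$. This gives $|h'(v')-h'(v)|\le2\gamma h'(v)$. Integrating proves the claim. ∎

The next lemma adapts the swaps of [6, 21]. A move $(R,A,D)$ closes $R$, opens $A$ and discards $D$.

**Lemma 3.4.** *Let $|S|\ge k$. There is a family of moves $(R,A,D)$ with positive weights, where $R\subseteq S$, $A\subseteq S^*$ and $D\subseteq Z^*$, with the following properties.*

1. *Every move has $|R|=|A|\le p$, or has $|R|=1$ and $A=\emptyset$. Moves of the second kind have total weight $|S|-k$. All moves together have weight at most $n$.*
2. *Each $i\in S^*$ lies in $A$ with total weight $1$. Each $s\in S$ lies in $R$ with total weight at most $1+\gamma$. Each $j\in Z^*$ lies in $D$ with total weight in $[1,1+\gamma]$.*
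3. *In every move, $D$ contains all $j\in Z^*$ with $\sigma(j)\in R$, and every $j\notin Z^*$ satisfies $d(j,(S\setminus R)\cup A)\le d_j+2d_j^*$.*

*Proof.* Map each $i\in S^*$ to a nearest facility $\eta(i)\in S$, and call $|\eta^{-1}(s)|$ the degree of $s$. The degrees sum to $k$. We can therefore give each $s$ of degree $t\ge1$ a private set $R_s$ of $t-1$ facilities of degree zero, and exactly $|S|-k$ facilities of degree zero are left over. Use the following pairs $(R,A)$.

- If $s$ has degree $1\le t\le p$, use $(R_s\cup\{s\},\eta^{-1}(s))$ with weight $1$.
- If $s$ has degree $t>p$, use $(\{s'\},\{i\})$ with weight $1/(t-1)$, for all $s'\in R_s$ and $i\in\eta^{-1}(s)$.
- For each leftover facility $s'$, use $(\{s'\},\emptyset)$ with weight $1$.

For these pairs, set $D=\{j\in Z^*:\sigma(j)\in R\}$. Add one more move of weight $1$, in which $R=A=\emptyset$ and $D$ consists of the $j\in Z^*$ for which $\sigma(j)$ has degree greater than $p$.

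The total weight is at most $|S|+1\le n$, and $t/(t-1)\le1+\gamma$ for $t>p$. This gives properties 1 and 2.

For property 3, let $i=\sigma^*(j)$. The distance bound is immediate if $i\in A$. Otherwise $\eta(i)\notin R$, because a facility $s$ of positive degree is closed only when all of $\eta^{-1}(s)$ is opened. In that case, $d(j,\eta(i))\le d_j^*+d(i,\sigma(j))\le d_j+2d_j^*$. ∎

**Lemma 3.5.** *On a feasible instance, a state satisfying (1) has $|S|\le k+7\omega/\gamma^3$ and $x_r\le(1+9\gamma)\alpha_r$ for every $r$.*

*Proof.* Fix a move $(R,A,D)$, and let $J=\{j\notin Z^*:\sigma^*(j)\in A\}$. Let $\hat z$ equal $0$ on $J$, equal $1$ on $D$, and agree with $z$ elsewhere.

For each load we define an added amount $a_r$ and a removed amount $b_r$. All sums below range over clients of the relevant set $C_g$. For an outlier load, put
$$a_r=\frac{|D\cap C_g|}{\ell_g},\qquad b_r=\frac1{\ell_g}\sum_{j\in J\cup D}z_j.$$
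For a cost load, write $c_j=\min\{d_j/B_g,10\}$ and $c_j^*=d_j^*/B_g$, and put
$$a_r=\sum_{j\in J}c_j^*+\sum_{j\notin Z^*:\ \sigma(j)\in R}2c_j^*,\qquad b_r=\sum_{j\in J\cup D}(1-z_j)c_j.$$
Let $\pi$ denote the weight of a move. Lemma 3.4(2) and the feasibility of $(S^*,Z^*)$ give
$$\sum_{\text{moves}}\pi\,a_r\le(1+\gamma)\alpha_r,\qquad\sum_{\text{moves}}\pi\,b_r\ge x_r.\tag{2}$$

The move gives rise to two kinds of neighbors.

*The full step* uses $\hat z$ and the set $(S\setminus R)\cup A$, padded from $R$ if it has fewer than $k$ elements. It has at most $|S|-|R|+|A|$ facilities. By Lemma 3.4(3), each of its loads is at most $x_r+a_r-b_r$.

*The partial step* with parameter $\theta\in[0,1]$ uses $z+\theta(\hat z-z)$ and the set $S\cup A$. No distance increases. A client $j\in J$ is now served to the extent $(1-\theta)(1-z_j)+\theta$, at distance at most $\min\{d_j,d_j^*\}$. It therefore contributes at most $(1-\theta)(1-z_j)c_j+\theta c_j^*$ to a cost load. A client $j\in D$ contributes at most $(1-\theta)(1-z_j)c_j$. Hence each load is at most $x_r+\theta(a_r-b_r)$.

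Let $H_r=h'(x_r-u_r)$. Define the linearized effect and the size of the move by
$$E=\sum_rH_r(a_r-b_r),\qquad\nu=\frac1\gamma\sum_rH_r(a_r+b_r).$$

If $\nu\le1$, then Lemma 3.3 applies to every load in the full step, and (1) gives
$$\lambda(|R|-|A|)\le\tau+E+2\gamma^2\nu.$$

If $\nu>1$, then Lemma 3.3 applies to the partial step with $\theta=1/\nu$, and (1) gives
$$-\tau\le p\lambda+(E+2\gamma^2\nu)/\nu.$$
Multiply by $\nu$, and use $\tau\le\lambda$ and $|R|-|A|\le1<\nu$. This yields
$$\lambda(|R|-|A|)\le E+2\gamma^2\nu+(p+2)\lambda\nu.$$

Since $(p+2)\lambda\le\gamma^2$, in both cases we obtain
$$\lambda(|R|-|A|)\le\tau+E+3\gamma^2\nu=\tau+\sum_rH_r\big((1+3\gamma)a_r-(1-3\gamma)b_r\big).\tag{3}$$

Now take the weighted sum of (3) over all moves. By (2) and the inequality $(1+3\gamma)(1+\gamma)\le(1-3\gamma)(1+8\gamma)$,
$$0\le\lambda(|S|-k)\le\lambda+(1-3\gamma)\sum_rH_r(u_r-x_r).\tag{4}$$

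The formula for $h'$ shows that $H_r(u_r-x_r)\le1$ for every $r$. Thus $|S|-k\le1+(2\omega+1)/\lambda\le7\omega/\gamma^3$.

Finally, suppose that $x_r>u_r$ for some $r$. Then $H_r=1/\xi$. The other terms of the sum in (4) total at most $2\omega$, and $\lambda\le1-3\gamma$. So $(x_r-u_r)/\xi\le2\omega+1$, which gives $x_r\le u_r+\gamma\le(1+9\gamma)\alpha_r$. ∎

### 3.3 Identifying the Outliers

*Proof of Theorem 3.2.* Only the cost after Step 3 remains to be bounded. Let $m_g=\lfloor(1+2\epsilon)\ell_g\rfloor$. We claim that
$$\sum_{j\in C_g}z_j\le(1+9\epsilon^2)\ell_g\le m_g+9\epsilon.$$
The first inequality is Lemma 3.5. If $\ell_g\ge1/\epsilon$, the second follows from $m_g\ge(1+\epsilon)\ell_g$. Otherwise it follows from $m_g\ge\ell_g$.

Fix a cost load and a group $C_g$ that it counts. List the truncated costs of that group as $c^{(1)}\ge c^{(2)}\ge\cdots$, padded with zeros. By the claim,
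$$\sum_{j\in C_g}z_jc_j\le c^{(1)}+\dots+c^{(m_g)}+9\epsilon\,c^{(m_g+1)}.$$
Consequently,
$$\sum_{j\in C_g}(1-z_j)c_j\ge(1-9\epsilon)\sum_{t>m_g}c^{(t)}.$$
Summing over the groups that the load counts, the clients served after Step 3 have truncated cost at most $3(1+9\epsilon^2)/(1-9\epsilon)\le3+30\epsilon$. This is less than $10$, so none of their costs was truncated. ∎

## 4 Removing the Extra Facilities

The result of this section does not depend on how the starting solution was found.

**Theorem 4.1.** *Suppose we are given a feasible budgeted instance and an $(\alpha,\beta)$-solution $(S,Z)$ with $|S|=k+c$, where $c\ge1$, $3\le\alpha\le4$ and $1\le\beta\le2$. Let*
$$L=3(c+2\omega+1)/\epsilon^2.$$
*Then an $(\alpha+22\epsilon,\,\beta+7\epsilon)$-solution with at most $k$ facilities can be found deterministically in time $L^{O(L)}n^{O(1)}$.*

### 4.1 Our Algorithm

Call the members of $S$ *sites*. The *cell* of a site $s$ consists of all clients $j$ with $\sigma(j)=s$, including those in $Z$. Define
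$$\delta_s=d(s,S\setminus\{s\}),\qquad N_s=\{i\in\mathcal F:d(i,s)\le\epsilon\delta_s\}.$$
The sets $N_s$ are pairwise disjoint. For every client $j$ and every site $t\ne\sigma(j)$,
$$\max\{\delta_t,\delta_{\sigma(j)}\}\le d(t,\sigma(j))\le2d(j,t).\tag{5}$$

**A short list of facilities.** Give each client the weight
$$w_j=\sum_{g\ge1:\ j\in C_g}\frac1{\ell_g}\quad\text{if }j\in Z,\qquad\qquad w_j=\sum_{g\ge0:\ j\in C_g}\frac{d_j}{B_g}\quad\text{if }j\notin Z.$$
The total weight is at most $2\omega+4(\omega+1)\le10\omega$. For $i\in\mathcal F$, let $\rho_i$ be the least radius such that the clients within that distance of $i$ have weight at least $\epsilon/L$. Set $\rho_i=\infty$ if there is no such radius.

Consider the balls with finite radius $\rho_i$. By averaging, every subfamily of them has a client lying in at least an $\epsilon/(10\omega L)$ fraction of its balls. Greedy selection therefore finds $O((\omega L/\epsilon)\log n)$ clients that hit all the balls. Let $P$ contain a nearest facility to each selected client. Then
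$$d(i,P)\le2\rho_i\qquad\text{whenever }\rho_i<\infty.\tag{6}$$

**Guesses.** We use the universal sets of Naor, Schulman and Srinivasan [29]. In time $2^{O(L)}n^{O(1)}$, their construction gives a family $\mathcal T$ of $2^{O(L)}\log n$ subsets of $S$ with the following property. For all disjoint $X,Y\subseteq S$ with $|X|+|Y|\le3L$, some $T\in\mathcal T$ contains $Y$ and avoids $X$.

A *guess* is a pair $(G,T)$ with $G\subseteq P$, $|G|\le L$ and $T\in\mathcal T$. The facilities in $G$ will be opened, and the sites in $T$ may not be closed.

**Plans.** A *plan* for $(G,T)$ consists of a set $X\subseteq S\setminus T$ of closed sites, a facility $f(s)\in N_s$ for each open site $s\in S\setminus X$, and an outlier set $Z'$. The plan opens $G$ and all the facilities $f(s)$. Its *size* is $|G|+|S|-|X|$.

The *estimate* $e_j$ of a client is the minimum of
$$d(j,G),\qquad\min_{t\in T}\big(d(j,t)+\epsilon\delta_t\big),\qquad d\big(j,f(\sigma(j))\big),$$
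where the last term is omitted if $\sigma(j)$ is closed, and an empty minimum is $\infty$.

The estimate is an upper bound on the distance from $j$ to an opened facility. For a fixed guess, it depends only on the decision made at $\sigma(j)$. A plan is *$(\alpha',\beta')$-good* if its size is at most $k$, every served client has a finite estimate, and it satisfies Definition 3.1 for $(\alpha',\beta')$ with estimates in place of distances.

The algorithm tries every guess and searches for a good plan using Lemma 4.3 below.

### 4.2 Analysis

**Lemma 4.2.** *Some guess has an $(\alpha+16\epsilon,\,\beta+\epsilon)$-good plan.*

*Proof.* Call a site $s$ *matched* if $N_s\cap S^*\ne\emptyset$. Let $U$ be the set of unmatched sites.

**Case 1: $|U|\ge L$.** Join each site $s$ to a nearest other site $\mathrm{nn}(s)$. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Choose an independent set $U'\subseteq U$ with $|U'|\ge L/3$.

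For $s\in U'$, let $K_s$ be the set of clients in its cell that are not in $Z$. To close $s$, we will discard $K_s\cap Z^*$ and send $K_s\setminus Z^*$ to $\mathrm{nn}(s)$. Record the effect in a vector $v_s$ with the coordinates
$$\frac{|K_s\cap Z^*\cap C_g|}{\ell_g}\quad(\ell_g\ge1),\qquad\qquad\frac{\epsilon\,\delta_s\,|(K_s\setminus Z^*)\cap C_g|}{5B_g}\quad(B_g<\infty).$$
Since $s$ is unmatched, every $j\in K_s\setminus Z^*$ satisfies $\epsilon\delta_s<d(s,S^*)\le d_j+d_j^*$. As $\alpha+1\le5$, every coordinate of $\sum_{s\in U'}v_s$ is at most $1$.

It follows that the polytope
$$\Big\{y\in[0,1]^{U'}:\ \sum_sy_sv_s\le\epsilon^2\mathbf 1\Big\}$$
contains the point $\epsilon^2\mathbf 1$. A vertex maximizing $\sum_sy_s$ has at most $2\omega+1$ fractional coordinates. Hence at least $\epsilon^2L/3-(2\omega+1)=c$ of its coordinates equal $1$. Let $X$ consist of $c$ such sites.

Take $G=\emptyset$ and $f(s)=s$ for all open sites. Since $U'$ is independent, some $T\in\mathcal T$ contains $\mathrm{nn}(X)$ and avoids $X$. Let
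$$Z'=Z\cup\bigcup_{s\in X}(K_s\cap Z^*).$$
This plan has size $k$ and violation $\beta+\epsilon^2$. A served client in an open cell has $e_j\le d_j$. A served client in the cell of $s\in X$ has
$$e_j\le d_j+\delta_s+\epsilon\delta_{\mathrm{nn}(s)}\le d_j+2\delta_s.\tag{7}$$
By the choice of $X$, the terms $2\delta_s$ add at most $10\epsilon B_g$ to the cost of $C_g$.

**Case 2: $|U|<L$.** For each matched site $s$, let $f(s)$ be an optimal facility nearest to $s$. It lies in $N_s$, so these facilities are distinct. Call the other optimal facilities *free*. There are $k-(k+c-|U|)<L$ of them. For each free $i$, do the following.

- If $\rho_i\le d(i,S)$, add to $G$ a facility of $P$ within distance $2\rho_i$ of $i$. It exists by (6).
- Otherwise, keep open a site $s_i$ nearest to $i$. If $s_i$ is unmatched, set $f(s_i)=s_i$.

Let $X$ be the set of unmatched sites that were not kept open. Each optimal facility accounts for at most one opened facility, so the size is at most $k$.

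Let $Y$ contain all the sites $s_i$ and, for each $s\in X$, an open site nearest to $s$ if there is one. Then $X\cap Y=\emptyset$ and $|X|+|Y|\le3L$. Choose $T\in\mathcal T$ containing $Y$ and avoiding $X$.

Call a client $j\notin Z^*$ *exceptional* if $i=\sigma^*(j)$ is free and $d_j^*<\rho_i$. By the definition of $\rho_i$, the exceptional clients have total weight at most $L\cdot\epsilon/L=\epsilon$. Let $Z'$ consist of $Z^*$ and the exceptional clients in $Z$. The definition of the weights gives
$$|Z'\cap C_g|\le(1+\epsilon)\ell_g\quad(g\ge1),\qquad\sum_{\substack{j\in C_g\setminus Z'\\ j\text{ exceptional}}}d_j\le\epsilon B_g\quad(g\ge0).\tag{8}$$

For $j\notin Z'$, let $\Delta_j=d_j^*+d_j$ if $j$ is exceptional, and let $\Delta_j=d_j^*$ otherwise. We claim that
$$e_j\le(3+13\epsilon)\Delta_j.\tag{9}$$

First suppose that $i=\sigma^*(j)$ is free. Then $\min\{\rho_i,d(i,S)\}\le\Delta_j$. Indeed, $\rho_i\le d_j^*$ if $j$ is not exceptional, and $d(i,S)\le d_j^*+d_j$ always holds.

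If $\rho_i\le d(i,S)$, then $e_j\le d_j^*+2\rho_i\le3\Delta_j$. Otherwise $d(i,s_i)\le\Delta_j$ and $d(j,s_i)\le2\Delta_j$, and there are two possibilities.

- If $\sigma(j)=s_i$, then $e_j\le3\Delta_j$, because $d(s_i,f(s_i))\le d(s_i,i)$.
- If $\sigma(j)\ne s_i$, then $s_i\in T$ and (5) give $e_j\le(1+2\epsilon)\,d(j,s_i)\le3\Delta_j$.

Next suppose that $\sigma^*(j)=f(s)$ for a matched site $s$. If $\sigma(j)=s$, then $e_j\le d_j^*$. Otherwise (5) gives $d(j,s)\le d_j^*+2\epsilon\,d(j,s)$, so $d(j,s)\le d_j^*/(1-2\epsilon)$. Again there are two possibilities.

- If $\sigma(j)$ is open, then $e_j\le d_j+\epsilon\delta_{\sigma(j)}\le(1+2\epsilon)\,d(j,s)$ by (5).
- If $\sigma(j)$ is closed, let $t\in T$ be the nearest open site chosen for it. Since $s$ is open, $d(j,t)\le d_j+d(\sigma(j),s)\le3d(j,s)$. By (5), $e_j\le3(1+2\epsilon)\,d(j,s)$.

Since $3(1+2\epsilon)/(1-2\epsilon)\le3+13\epsilon$, this proves (9). Exceptional clients have a free optimal facility, so they satisfy the stronger bound $e_j\le3\Delta_j$. Together with (8), the estimated cost of $C_g$ is at most $(3+13\epsilon)B_g+3\epsilon B_g$. ∎

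**Lemma 4.3.** *If a given guess has an $(\alpha+16\epsilon,\,\beta+\epsilon)$-good plan, then an $(\alpha+22\epsilon,\,\beta+7\epsilon)$-good plan can be found in time $((\log n)/\epsilon)^{O(\omega)}n^{O(1)}$.*

*Proof.* Describe a partial plan by its number of open sites and a vector with at most $2\omega+1$ coordinates. These are its outlier counts divided by $\ell_g$ and its estimated costs divided by $B_g$.

Let $D=2\lceil\log_2n\rceil+1$. Always round coordinates up to the grid
$$\{0\}\cup\Big\{\tfrac\epsilon n\big(1+\tfrac\epsilon{2D}\big)^t:\ t=0,1,\dots\Big\},$$
and delete vectors that have a coordinate above $10$. This leaves $((\log n)/\epsilon)^{O(\omega)}$ possible vectors. A *table* stores one partial plan for each pair of count and rounded vector that has been reached. To *merge* two tables, add all pairs of entries and round.

Fix a site $s$ and a decision for it: either a choice of $f(s)$, or closure if $s\notin T$. This determines the estimates in its cell. Each client of the cell has a table with at most two entries, served and discarded. Serving is forbidden if $e_j=\infty$, and discarding is forbidden in a group with budget zero.

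Merge the client tables along a balanced binary tree. Take the union over all decisions for $s$, recording whether $s$ is open. Then merge the tables of the sites along a second balanced binary tree.

Stored vectors never underestimate the true ones. The contribution of a client is rounded at most $D$ times. Only the first rounding has an additive error, and that error is at most $\epsilon/n$. So every plan with vector $v$ is represented at the root by an entry with the same count and with vector at most $(1+\epsilon)(v+\epsilon\mathbf 1)$, provided this bound is at most $10$ in each coordinate. For the assumed plan, the bound is at most $v+6\epsilon\mathbf 1$. Scanning the root table finds the required plan. ∎

*Proof of Theorem 4.1.* Correctness follows from Lemmas 4.2 and 4.3. There are at most $(|P|+1)^L|\mathcal T|$ guesses. Since $\omega\le L$ and $1/\epsilon\le L$, the total time is $(L\log n)^{O(L)}n^{O(1)}$. The inequality $(\ln n)^b\le b^bn$ bounds this by $L^{O(L)}n^{O(1)}$. ∎

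### 4.3 Guessing the Optimal Cost

*Proof of Theorems 1.2 and 1.3.* Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances. Set $B_g=\infty$ for $g\ge1$, and try all values $B_0=(d_{\min}/5)(1+\epsilon)^t$ up to $2nd_{\max}$.

For each value, run the algorithm of Theorem 3.2, and reject the value if the output fails the stated guarantees. For Theorem 1.2, then apply Theorem 4.1 if $|S|>k$. Here $L=O(\omega/\epsilon^8)$, and a feasible value of $B_0$ yields a $(3+52\epsilon,\,1+9\epsilon)$-solution with at most $k$ facilities. Return the cheapest solution found.

If $\mathrm{OPT}>0$, some value satisfies $\mathrm{OPT}\le B_0\le(1+\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the first value yields cost less than $d_{\min}$, and hence cost zero. Rescaling $\epsilon$ by a constant completes both proofs. ∎

## 5 Extensions

We prove the three parts of Theorem 1.5 in turn.

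### 5.1 The Largest Cost of a Group

Use $B_0=\infty$ and $B_g=|C_g|B$ for $g\ge1$. The optimum is zero or lies in $[d_{\min}/n,\,d_{\max}]$. Search for $B$ as in Section 4.3, starting at $d_{\min}/(5n)$. Theorems 3.2 and 4.1 apply without change.

### 5.2 $k$-Means with Fair Outliers

Square the distances in Definition 3.1, and let $\epsilon$ be sufficiently small.

**Local search.** Use $c_j=\min\{d_j^2/B_g,100\}$ and $c_j^*=(d_j^*)^2/B_g$. When $d_j$ increases by at most $2d_j^*$, the value $c_j$ increases by at most
$$4\sqrt{c_jc_j^*}+4c_j^*\le\tfrac25c_j+14c_j^*.$$
So in the definition of $a_r$ for a cost load, replace $2c_j^*$ by $\frac25(1-z_j)c_j+14c_j^*$. The derivation of (3) is unchanged, and now $\sum\pi a_r\le(1+\gamma)(15+\frac25x_r)$.

In the weighted sum of (3), the coefficient of $H_r$ for a cost load is therefore at most
$$15(1+5\gamma)-\big(\tfrac35-5\gamma\big)x_r.$$
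For these loads choose $u_r=15(1+5\gamma)/(\frac35-5\gamma)=25+O(\gamma)$. Inequality (4) becomes
$$0\le\lambda(|S|-k)\le\lambda+\sum_r\kappa_rH_r(u_r-x_r),\qquad\text{with all }\kappa_r\in[\tfrac12,1].$$
This gives the same bound on $|S|$, and it gives $x_r\le u_r+2\gamma$. The argument of Section 3.3 then yields an $(\alpha,1+2\epsilon)$-solution with $\alpha=25+O(\epsilon)\le26$.

**Removing facilities.** Take $L=3(c+2\omega+1)/\epsilon^4$, and use $d_j^2$ in the weights $w_j$. The total weight is still $O(\omega)$.

In Case 1, each $j\in K_s\setminus Z^*$ satisfies $\epsilon^2\delta_s^2\le2d_j^2+2(d_j^*)^2$. Use $\epsilon^2\delta_s^2|(K_s\setminus Z^*)\cap C_g|/(54B_g)$ as the cost coordinate of $v_s$, and use $\epsilon^4$ in place of $\epsilon^2$ in the polytope. Over the rerouted clients of $C_g$, the values $\delta_{\sigma(j)}^2$ then sum to at most $54\epsilon^2B_g$. By (7) and Minkowski's inequality, the cost is at most $(\alpha+O(\epsilon))B_g$.

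In Case 2, inequality (9) is unchanged, and (8) holds with $d_j^2$ in place of $d_j$. The cost is at most $(3+13\epsilon)^2(1+\sqrt\epsilon)^2B_g\le25B_g$.

The dynamic program uses squared estimates and the cutoff $100$, and it loses $O(\epsilon)$ in each coordinate. Finally, search for $B_0$ between $d_{\min}^2/30$ and $2nd_{\max}^2$.

### 5.3 Overlapping Groups

Neither Lemma 3.5 nor Theorem 4.1 uses the disjointness of the groups. Only the rounding in Section 3.3 needs a replacement. Let $B=B_0\ge\mathrm{OPT}$ be the only finite cost budget.

Let $M$ be the set of clients with $d(j,\mathcal F)>\epsilon B/(\omega+1)$. The optimum serves a subset $Q^*\subseteq M$ of size at most $(\omega+1)/\epsilon$. Guess the numbers $|Q^*\cap C_g|$ for $g=0,\dots,\omega$. There are $(\omega/\epsilon)^{O(\omega)}$ possibilities.

A dynamic program over these count vectors finds a set $Q\subseteq M$ with the same counts that minimizes $\Lambda=\sum_{j\in Q}d(j,\mathcal F)$. In particular, $\Lambda$ is at most the amount that the optimum pays for $Q^*$.

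The instance on $C\setminus M$ with budgets
$$\ell_g'=\ell_g-|(M\setminus Q)\cap C_g|,\qquad B'=(1+\epsilon)B-\Lambda$$
is therefore feasible. Run Steps 1 and 2 of the local search on it to obtain $(S,z)$. For this fixed $S$, the loads are affine in $z$, and there are at most $\omega+1$ of them. Replace $z$ by a vertex of the polytope of admissible vectors whose loads are no larger. At most $\omega+1$ coordinates of this vertex are fractional.

Discard $M\setminus Q$ and the clients with $z_j=1$. Open a nearest facility for each client of $Q$ and for each fractional client. By Lemma 3.5, the violation is at most $1+9\gamma$. The cost load is below $10$, so no client with $z_j=0$ is truncated. The total cost is thus at most
$$3(1+9\gamma)B'+\Lambda+\epsilon B\le(3+5\epsilon)B.$$
This solution has $k+O(\omega/\epsilon^6)$ facilities. Apply Theorem 4.1 to it in the original instance, and search for $B$ as in Section 4.3. This completes the proof of Theorem 1.5. ∎

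## A Lower Bounds

*Proof of Theorem 1.4.* Let $(V,E)$ be a graph without isolated vertices. Take $\mathcal F=V$, with distance $1$ between distinct vertices. For every edge, create a group with one client at each endpoint and outlier budget $1$. Then $\omega=|E|$ and $n=O(\omega)$.

If the graph has a vertex cover of size $k$, then $\mathrm{OPT}=0$, and an algorithm with a finite factor must return a solution of cost zero. With violation below $2$, it discards at most one client of each edge. The other client is served at distance zero, so the open facilities form a vertex cover.

Under ETH, Vertex Cover has no algorithm running in time $2^{o(|V|+|E|)}$ [22]. This proves part 1.

For part 2, there is a constant $\delta_0>0$ such that approximating Vertex Cover in cubic graphs within $1+\delta_0$ is NP-hard [3]. In a cubic graph, the minimum cover size $k^*$ is at least $|E|/3$. Run the algorithm for every $k$, and keep the smallest vertex cover it returns. This cover has size at most $k^*+\delta|E|\le(1+3\delta)k^*$. Taking $\delta=\delta_0/3$ proves the claim. ∎
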